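# Exact interpolation by optimal neural ODE with smooth activation functions in a long time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider regularized empirical risk minimization for neural ordinary differential equations with a smooth activation function, such as the hyperbolic tangent, GELU or SiLU. We prove that the optimal trajectories have exactly zero training error once the time horizon $T$ is large. This holds in every dimension $d\geq2$, for every number of points, for every regularization weight and for all data outside an explicit algebraic set. It settles a problem of Bárcena-Petisco, who treated homogeneous activation functions. Some data must be excluded: for targets which are a small dilation of the inputs, the error can be of exact order $T^{-2}$. We also show that, for generic data with more than $2d$ points, the optimal trajectories make two excursions to a distance polynomial in $T$ when $d=2$. We compute their limit profile and the leading constant of the optimal cost, and we locate that constant within about one percent in all dimensions. The main tool is a matrix, built from the state and the adjoint state, which is almost conserved along optimal trajectories.

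**Key words:** ensemble controllability, exact penalization, neural ODE, optimal control, turnpike property

**AMS subject classification:** 34H05, 49K15, 68T07, 93B05

## 1 Introduction

Neural ODE describe residual networks with a continuum of layers [Wei17, HR17]. Training then becomes an optimal control problem in which the time horizon stands for the depth. This paper asks whether a sufficiently deep optimal network fits its data exactly, despite the penalization of its weights.

Let $d,N\geq2$. We are given distinct inputs $\mathbf x=(x^1,\dots,x^N)$ and distinct targets $\mathbf z=(z^1,\dots,z^N)$ in $\mathbb R^d$. All the points are driven by the same control:

$$\begin{cases}\dot y^i(t)=r(t)\,\sigma\big(w(t)y^i(t)+b(t)\big),\\ y^i(0)=x^i.\end{cases}\tag{1.1}$$

Here $w\in L^2(0,T;\mathbb R^{d\times d})$, $b\in L^2(0,T;\mathbb R^d)$, and $r$ is measurable with values in a compact set $\mathcal M$ of orthogonal matrices containing $\pm I$. An example is the set of diagonal sign matrices. With that choice and an odd $\sigma$, (1.1) is equivalent to the usual system $\dot y=\sigma(wy+b)$.

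The activation function acts componentwise, and we assume throughout that:

$$\sigma\text{ is real analytic and not linear},\qquad\sigma',\sigma''\in L^\infty(\mathbb R),\qquad\sigma(0)=0\neq\sigma'(0).\tag{1.2}$$

This covers $\tanh$, $\arctan$, $\sin$, GELU and SiLU. For a fixed weight $\delta>0$ we minimize:

$$J_T(r,w,b):=\mathcal E(\mathbf y(T))+\delta\int_0^T|(w(t),b(t))|^2dt,\qquad\mathcal E(\mathbf y):=\frac1N\sum_{i=1}^N|y^i-z^i|,\tag{1.3}$$

where $|\cdot|$ is the Euclidean or Frobenius norm.

For positively homogeneous activation functions, the optimal error is $O(1/T)$ by [EGPZ20]. Bárcena-Petisco [BP22] proved that it vanishes for large $T$ under interpolation and local controllability hypotheses. In [BP22, Section 4] he asks whether this remains true for non-homogeneous functions with $\sigma(0)=0$, such as $\tanh$.

Both ingredients of his proof are lost under (1.2). First, a trajectory cannot be slowed down by scaling the control. Second, a control of size $\varepsilon$ moves the points affinely up to $O(\varepsilon^2)$, so his local controllability hypothesis fails when $N>d+1$.

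Our main contribution is that the answer is positive for generic data (Theorem 2.2) and negative for some affine data (Proposition A.1). For classification it is positive for all data (Proposition 2.3). The mechanism differs from the homogeneous one. The optimal flow uses almost linear motions to stretch the data by a power of $T$, and in that position nonlinear motions become cheap. Theorem 2.4 makes this quantitative.

Controls which interpolate exactly are constructed in [RBZ21, ÁHZ24, ÁLZ26, Gug26], but they are not shown to be optimal. Long-time estimates with an $L^1$ penalization are obtained in [EYG21], again by scaling. Exact penalization for discrete networks appears in [FHS21] under second order sufficient conditions, and [CLLS26] identifies minimal approximation times with geodesic distances. We know of no earlier answer to the question above. Theorem 2.4 can be compared with the turnpike property [PZ13, TZ15], with a path at infinity in place of a steady state.

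We borrow several ideas. Exactness is deduced from a bound on the multipliers, as in [HM79]. Moving some coordinates as functions of another one, and then exchanging their roles, comes from [RBZ21]. Conjugating by a large linear map to shorten a path is the distortion phenomenon of geometric group theory [Gro93]. Lemma 3.1(i) is a variant of a standard argument for ridge functions [Pin99].

## 2 Main results

### 2.1 Annihilation of the error

The functional $J_T$ is not known to have a minimizer, so we use relaxed controls, as in [JŠS19]. A *relaxed control* is a measurable family $(\mu_t)$ of probability measures in the variables $(r,w,b)$. The right-hand side of (1.1) and the integrand of (1.3) are then averaged with respect to $\mu_t$.

**Proposition 2.1** (Relaxation). *The relaxed functional has a minimizer, and its minimum is $\inf J_T$. Every minimizing sequence of $J_T$ has a subsequence whose trajectories converge uniformly to the trajectory of a relaxed minimizer.*

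This is classical; see [War72, Ces83]. Compactness holds because the cost is quadratic in $(w,b)$ while the velocity grows at most linearly. The infima agree by truncation and the chattering lemma. We call *optimal trajectory* the trajectory of any relaxed minimizer. This includes the trajectories of ordinary minimizers, when they exist.

We write $\bar y=(y,1)\in\mathbb R^{d+1}$ and define:

$$\mathcal A(\mathbf x):=\{(u\cdot x^i+c)_{i=1}^N:u\in\mathbb R^d,\ c\in\mathbb R\},\qquad\mathcal D:=\{e_i,\ e_i\pm e_k:i\neq k\}\subset\mathbb R^N.$$

A vector is orthogonal to no element of $\mathcal D$ exactly when its entries are nonzero and have distinct absolute values.

**Hypothesis 1** (No exceptional affine relation). The spaces $\mathcal A(\mathbf x)$ and $\mathcal A(\mathbf z)$ have dimension $\min\{N,d+1\}$, and one of the following holds:

- (a) their intersection contains only constant vectors;
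- (b) their sum is $\mathbb R^N$, and their intersection contains a vector with distinct entries.

**Hypothesis 2** (General position). Let $S\subset\mathbb R^N$ be any subspace spanned by elements of $\mathcal D$. The restrictions to $S$ of $\pi\mapsto\sum_i\pi_i\bar x^i$ and of $\pi\mapsto\sum_i\pi_i\bar z^i$ have rank $\min\{\dim S,d\}$ if $S$ is orthogonal to $(1,\dots,1)$, and rank $\min\{\dim S,d+1\}$ otherwise.

These are finitely many maximal rank conditions. They hold outside a proper algebraic set of pairs $(\mathbf x,\mathbf z)$, with (a) if $N>2d$ and (b) if $N\leq2d$. To see that (b) can be fulfilled, give $\mathbf x$ and $\mathbf z$ the same first coordinates, all distinct, and choose the other coordinates generically.

**Theorem 2.2** (Annihilation of the error for smooth activation functions). *Let $\sigma$ satisfy (1.2), let $\delta>0$, and assume Hypotheses 1 and 2. There is $T^*$ such that, for all $T\geq T^*$, every optimal trajectory satisfies:*

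$$y^i(T)=z^i,\qquad i=1,\dots,N.$$

*In particular, for such $T$ and every $\varepsilon>0$ there is $\varepsilon'>0$ such that $J_T(r,w,b)<\inf J_T+\varepsilon'$ implies $\mathcal E(\mathbf y(T))<\varepsilon$.*

The proof shows that the adjoint states $p^i(T)$ tend to zero. The numbers $p^i\cdot(y^k-y^N)$ are conserved by affine flows, and we prove that they are almost conserved along optimal trajectories. As functions of $k$, they are affine in the inputs at time $0$ and almost affine in the targets at time $T$. Hypothesis 1 then forces them to be small.

Appendix A shows that Hypothesis 1 cannot be removed. In the classification problem no hypothesis is needed:

**Proposition 2.3** (Classification). *Let $\epsilon_i\in\{-1,1\}$ and replace $\mathcal E$ by $\frac1N\sum_i\max\{0,1-\epsilon_iy^i_1\}$. For any distinct inputs, every optimal trajectory has zero error if $T$ is large enough.*

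### 2.2 Cost and shape of the optimal trajectories

**Theorem 2.4** (A turnpike at infinity). *Let $\sigma$ satisfy (1.2) and assume Hypothesis 1(a). As $T\to\infty$:*

$$\frac{72}{25}-o(1)\leq\frac{\sigma'(0)^2}{\delta}\,\frac{T}{\log^2T}\,\inf J_T\leq\frac32+\sqrt2+o(1).$$

*If $d=2$, the middle term tends to $72/25$. Moreover, in that case every optimal trajectory satisfies:*

$$\operatorname{diam}\{y^1(sT),\dots,y^N(sT)\}=T^{\varphi(s)+o(1)}\quad\text{uniformly in }s\in[0,1],$$

*where $\varphi$ is the piecewise affine function with vertices*

$$(0,0),\quad\big(\tfrac5{18},\tfrac7{15}\big),\quad\big(\tfrac12,\tfrac15\big),\quad\big(\tfrac{13}{18},\tfrac7{15}\big),\quad(1,0).$$

The two bounds are $2.88$ and $2.914\ldots$ Neither they nor $\varphi$ depend on the data, on $N$ or on the activation function.

## 3 Optimal control for smooth activation functions

We rescale $(w,b)$ and multiply $J_T$ by $\sigma'(0)^2/\delta$. We may thus assume that $\sigma'(0)=1$ and that the functional is:

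$$K\sum_i|y^i(T)-z^i|+\int_0^T\rho(t)\,dt,\qquad\rho(t):=\int|(w,b)|^2d\mu_t,$$

for some $K>0$. Its minimum is denoted by $V=V_T$.

The constants $C$ do not depend on $T$. Asymptotic statements refer to $T\to\infty$ and are uniform over optimal trajectories, so in proving them we may pass to subsequences. Data sets are identified with $d\times N$ matrices, and $\|\cdot\|$ is the operator norm.

Section 3.1 collects some tools and Section 3.2 constructs competitors. Section 3.3 proves Theorem 2.2 and Proposition 2.3, and Section 3.4 proves Theorem 2.4.

### 3.1 Preliminaries

For $v\in\mathbb R^N$ and $q\in\{0,1\}$, let $S_q(v)$ be the space of $\pi\in\mathbb R^N$ such that:

$$\sum_{i:\,|v_i|=a}\pi_i\operatorname{sign}(v_i)^q=0,\qquad\forall a>0.$$

**Lemma 3.1** (Dilates of the activation function).

(i) *If $\sum_i\pi_i\sigma(\nu v_i)=0$ for all $\nu\in[-1,1]$, then $\pi\in S_0(v)\cup S_1(v)$. Hence, if $v$ is orthogonal to no element of $\mathcal D$, the vectors $(\sigma(\nu v_i))_i$ with $|\nu|\le1$ span $\mathbb R^N$.*

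(ii) *The functions $\nu^k\sigma^{(k)}(\nu)$, $k\geq0$, are linearly independent on $[-1,1]$.*

(iii) *Assume Hypothesis 2 and let $v_i=u\cdot x^i+c$ with $u\neq0$. If $\pi\in S_0(v)\cup S_1(v)$ and $\sum_i\pi_i\bar x^i=0$, then $\pi=0$. The same holds for $\mathbf z$.*

*Proof.* By (1.2), $\sigma$ is not a polynomial. So infinitely many of its Taylor coefficients $\sigma_n$ at $0$ are nonzero, with $n$ of a fixed parity $q$.

In (i) we get $\sum_i\pi_iv_i^n=0$ for all these $n$. Letting $n\to\infty$, the sums which define $S_q(v)$ vanish one after another, starting from the largest $a$.

A nontrivial relation in (ii) would give $\sigma_nQ(n)=0$ for all $n$, with $Q$ a nonzero polynomial. This is impossible.

For (iii), the spaces $S_0(v)$ and $S_1(v)$ are spanned by elements of $\mathcal D$ and have the same dimension. Since $S_1(v)\perp v$, the image of $S_1(v)$ under $\pi\mapsto\sum_i\pi_i\bar x^i$ is orthogonal to $(u,c)$. It therefore does not contain $\mathbb R^d\times\{0\}$, and Hypothesis 2 gives $\dim S_1(v)\leq d$. By Hypothesis 2 again, the map is injective on both spaces. □

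For an invertible matrix $G$, let $\kappa(G)$ be the vector of the logarithms of its singular values, in decreasing order. We set $\ell(G):=|\kappa(G)|$.

**Lemma 3.2** (Length of linear motions).

(i) *If $\dot G=BG$ and $G(s)=I$, then $\ell(G(t))\leq\big|\int_s^t|B|\big|$.*

(ii) *Suppose that $\kappa(G_T)$, $\kappa(G_T')$ and $\kappa(G_TG_T')$, divided by $\log T$, converge to $a$, $a'$ and $c$. If $|a|+|a'|\leq|c|$, then $a=\vartheta c$ and $a'=(1-\vartheta)c$ for some $\vartheta\in[0,1]$.*

*Proof.* By Horn's inequalities [HJ91, Theorem 3.3.4], $\kappa(GG')$ is majorized by $\kappa(G)+\kappa(G')$. That is, it is a convex combination of permutations of this vector. Thus $\ell$ is subadditive, and (i) follows from $\ell(I+B)\leq|B|+O(|B|^2)$.

In (ii) we obtain $|c|\leq|a+a'|\leq|a|+|a'|\leq|c|$. By strict convexity, $c$ is a permutation of $a+a'$. Both are decreasing, so they coincide. The equality case of the triangle inequality ends the proof. □

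Given a relaxed control, we define:

$$f_t(y):=\int r\sigma(wy+b)\,d\mu_t,\qquad(W,\beta)(t):=\int(rw,rb)\,d\mu_t.$$

Jensen's inequality and Taylor's formula give:

$$\begin{gathered}|(W,\beta)|\leq\sqrt\rho,\qquad|f_t(y)-Wy-\beta|\leq C\rho|\bar y|^2,\\|Df_t(y)-W|\leq C\rho|\bar y|,\qquad|D^2f_t|\leq C\rho.\end{gathered}\tag{3.1}$$

**Lemma 3.3** (The adjoint state). *Suppose that $\varepsilon_T:=V+1/T$ tends to $0$, and let $T$ be large. Every optimal trajectory is generated by a relaxed minimizer for which there is $P=(p^1,\dots,p^N):[0,T]\to\mathbb R^{d\times N}$ with the following properties. It solves $\dot p^i=-Df_t(y^i)^\top p^i$, the matrix $-P(T)$ is a subgradient of the terminal cost, and $|P(0)|\leq C$. Moreover, for all $t$, every row $\pi$ of $P(t)$ satisfies:*

$$\Big|\sum_i\pi_i\sigma(\omega\cdot\bar y^i(t))\Big|\leq|\omega|^2+C\varepsilon_T^2,\qquad\forall\omega\in\mathbb R^{d+1},\tag{3.2}$$

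$$\Big|\sum_i\pi_i\bar y^i(t)\Big|\leq C\varepsilon_T\Big(1+|\pi|\max_i|\bar y^i(t)|^2\Big).\tag{3.3}$$

*This also holds in the setting of Proposition 2.3.*

*Proof.* By Carathéodory's theorem and measurable selection, we may assume that $\mu_t$ has at most $Nd+2$ atoms, without changing the trajectory or the cost. Taking the atoms and their masses as controls, we have an autonomous problem with a free endpoint and a Lipschitz terminal cost.

The maximum principle [Cla13, Theorem 22.26] provides $P$ with the stated equation and final condition. It also provides a constant $h$ such that, for almost every $t$, the function

$$H(t,r,w,b):=\sum_ip^i\cdot r\sigma(wy^i+b)-|(w,b)|^2$$

has maximum $h$, attained at the atoms of $\mu_t$. By continuity $H\leq h$ for all $t$, and $h\geq0$ because $\sigma(0)=0$. Choosing $r=\pm I$ and a single nonzero row in $(w,b)$, we get (3.2) with $h$ in place of $C\varepsilon_T^2$.

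Let us bound $h$. Some affine function takes distinct positive values at the inputs. So Lemma 3.1(i) gives $|P|\leq C(1+h)$ while $\mathbf y$ stays in a small fixed ball around $\mathbf x$. In that ball $|\dot{\mathbf y}|\leq C\sqrt\rho$. By the Cauchy–Schwarz inequality, the trajectory stays there for a time at least $1/(C\varepsilon_T)$. Hence, on a set of such times of positive measure, $H$ has a maximizer with $|(w,b)|\leq C\varepsilon_T$.

At that maximizer the derivative of $H$ in the direction $(w,b)$ vanishes. With $u^i=wy^i+b$ and componentwise products, this gives:

$$h=|(w,b)|^2+\sum_ip^i\cdot r\big(\sigma(u^i)-\sigma'(u^i)u^i\big)\leq C(1+h)\varepsilon_T^2.$$

Thus $h\leq C\varepsilon_T^2$, which proves (3.2) and the bound on $P(0)$. Finally, (3.3) follows from (3.2) with $|\omega|=\varepsilon_T$ and from $|\sigma(s)-s|\leq Cs^2$. □

### 3.2 Construction of controls

We measure positions relative to the last point:

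$$Y(t):=(y^1-y^N,\dots,y^{N-1}-y^N)\in\mathbb R^{d\times(N-1)}.$$

The matrices $X$ and $Z$ are formed in the same way from $\mathbf x$ and $\mathbf z$. The next result says that, at a configuration $Y$, displacements of size about $|Y|^2/T$ can be neglected in the cost.

**Proposition 3.4** (From chains to controls). *Assume Hypothesis 1 and fix $\eta\in(0,1/200)$. Suppose that, along a sequence $T\to\infty$, there are nonzero matrices $Y_0,\dots,Y_n\in\mathbb R^{d\times(N-1)}$ and matrices $G_1,\dots,G_n$ of positive determinant, with $n$ bounded, such that $Y_0\to X$, $Y_n\to Z$ and:*

$$\|G_k^{\pm1}\|\leq T^\eta,\qquad|Y_k|\leq T^{0.9},\qquad|Y_k-G_kY_{k-1}|\leq T^{4\eta-1}|Y_k|^2.\tag{3.4}$$

*Then, for large $T$ in the sequence:*

$$\sqrt{TV}\leq\sum_k\ell(G_k)+11\sqrt d\,\eta\log T.$$

We first dilate the chain and put it in general position. We then follow its linear links with small controls, and correct the state after each of them.

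*Proof.* **Step 1: dilation.** Multiply every $Y_k$ by $T^{5\eta}$. Add five exact links $T^\eta I$ at the beginning and five exact links $T^{-\eta}I$ at the end. This adds $10\sqrt d\,\eta\log T$ to $\sum_k\ell(G_k)$. After renaming, we still have $Y_0\to X$ and $Y_n\to Z$, and now:

$$|Y_k|\leq T^{0.925},\qquad|Y_k-G_kY_{k-1}|\leq T^{-1-\eta}|Y_k|^2=o(|Y_k|).\tag{3.5}$$

**Step 2: general position.** We may assume that $n$ is constant and that each $Y_k/|Y_k|$ converges. Let $v_k$ be a nonzero row of the limit, and let $j_k$ be its index.

Let $\mathcal X$ and $\mathcal Z$ be the row spaces of $X$ and $Z$. By Hypothesis 1 they have maximal dimension, and they either meet trivially or span $\mathbb R^{N-1}$. Thus the row spaces of $Y_0$ and $Y_n$, and their intersection, converge to $\mathcal X$, $\mathcal Z$ and $\mathcal X\cap\mathcal Z$. Using convergent adapted bases, we find matrices $Q_T\to I$ such that the rows of $Y_0Q_T$ lie in $\mathcal X$ and those of $Y_nQ_T$ lie in $\mathcal Z$.

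Consider the linear space:

$$\mathcal L:=\{\Pi\in\mathbb R^{(N-1)\times N}:\mathcal X\Pi\subset\mathcal A(\mathbf x),\ \mathcal Z\Pi\subset\mathcal A(\mathbf z)\}.$$

It contains $\Pi_0=(I\ \ 0)$. Let $v\neq0$ be a row vector. Rank one matrices show that $v\mathcal L$ contains:

- $\mathcal A(\mathbf x)$, if $v\notin\mathcal Z$;
- $\mathcal A(\mathbf z)$, if $v\notin\mathcal X$;
- $\mathcal A(\mathbf x)\cap\mathcal A(\mathbf z)$ in the remaining case, which occurs only under (b).

So $v\mathcal L$ contains the constants and a vector with distinct entries. It is therefore orthogonal to no element of $\mathcal D$. Avoiding finitely many hyperplanes, we fix $\Pi\in\mathcal L$ close to $\Pi_0$ such that no $v_k\Pi$ is orthogonal to an element of $\mathcal D$.

Set $\mathbf y_k:=Y_kQ_T\Pi$. Then $\mathbf y_0$ and $\mathbf y_n$ are the images of $\mathbf x$ and $\mathbf z$ under affine maps with bounded coefficients and linear parts close to $I$. We will steer the data through $\mathbf y_0,\dots,\mathbf y_n$.

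**Step 3: the linear arcs.** Write $G_k=O_ke^{S_k}$, with $O_k$ a rotation and $S_k$ symmetric, so that $|S_k|=\ell(G_k)$. Stretching and then rotating realizes $G_k$ as the flow of $\dot y=Wy$. This arc has length $\int|W|\leq\ell(G_k)+C$, and its transition matrices are bounded by $T^\eta$. The passages from $\mathbf x$ to $\mathbf y_0$ and from $\mathbf y_n$ to $\mathbf z$ are flows of $\dot y=Wy+\beta$ of bounded length.

Let $\Lambda=\sum_k\ell(G_k)+O(1)$ be the total length. We run all the arcs at the speed:

$$|(W,\beta)|=\frac{\Lambda}{T-T^{0.9}}=T^{-1+o(1)}.$$

We implement them with the relaxed control which gives mass $1/2$ to each of $(I,W,\beta)$ and $(-I,-W,-\beta)$. Their total cost is $(1+o(1))\Lambda^2/T$. With $u=Wy+\beta$, the resulting field is:

$$\tfrac12\big(\sigma(u)-\sigma(-u)\big)=u+O(|u|^3).$$

By (3.5), the linear solution starting from $\mathbf y_{k-1}$ is bounded by $CT^{2\eta}|Y_k|$. While the true solution remains within $|Y_k|$ of it, Duhamel's formula bounds their distance by:

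$$CT^\eta\cdot T\cdot\big(T^{-1+2\eta+o(1)}|Y_k|\big)^3\leq T^{-1-\eta}|Y_k|^2.$$

This is $o(|Y_k|)$, so the bound holds on the whole arc. Consequently, the arc ends within

$$D_k:=CT^{-1-\eta}|Y_k|^2$$

of $\mathbf y_k$. On the two arcs of bounded length the deviation is at most $T^{-2+o(1)}$.

**Step 4: the corrections.** We join the end of each arc but the last to the corresponding $\mathbf y_k$ by a segment. On that segment, the row $j_k$ of the state, divided by $|Y_k|$, is $v_k\Pi+o(1)$.

By Lemma 3.1(i), there are $\nu_1,\dots,\nu_N\in[-1,1]$ such that the matrix $\big(\sigma(\nu_ly^i_{j_k}/|Y_k|)\big)_{i,l}$ has a bounded inverse on the segment. Every velocity of norm at most $1/C$ is thus generated by a mixture of the zero control and the controls:

$$r=\pm I,\qquad w=\nu_l\,e_je_{j_k}^\top/|Y_k|,\qquad b=0.$$

We can therefore travel the segment in time $CD_k\leq T^{0.85}$, at a cost of at most $CD_k/|Y_k|^2=o(1/T)$.

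The corrections fit into the remaining time $T^{0.9}$, and afterwards we use the zero control. The final error is $o(1/T)$. Hence $TV\leq(1+o(1))\Lambda^2+o(1)$, which proves the result. □

**Corollary 3.5** (Upper bound for the cost). *For all distinct inputs and distinct targets:*

$$\sqrt{TV}\leq\big(1+1/\sqrt2+o(1)\big)\log T.$$

*If $d=2$, the constant can be replaced by $6\sqrt2/5$.*

*Proof.* Adding points with $K$ fixed does not decrease $V$, so we may assume Hypothesis 1(a). Let $a\in(0,1/2]$. For $j=1,2$, let $\Delta_j$ be the diagonal matrix whose $j$-th entry is $T^a$ and whose other entries are $T^{2a-1}$. Let $X'$ consist of the first row of $X$ and the other rows of $Z$. Consider the path:

$$X\to\Delta_1X\rightsquigarrow\Delta_1X'\to\Delta_2X'\rightsquigarrow\Delta_2Z\to Z.$$

The two jumps $\rightsquigarrow$ have size $O(T^{2a-1})$ and occur at matrices of size comparable to $T^a$. Cut each linear arrow into $\lceil1/\eta\rceil$ equal factors, and attach each jump to the preceding factor. This gives a chain satisfying (3.4), with:

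$$\sum_k\ell(G_k)=\Big(2\sqrt{a^2+(d-1)(1-2a)^2}+\sqrt2\,(1-a)\Big)\log T.$$

Take $a=1/2$, or $a=7/15$ if $d=2$, and let $\eta\to0$. □

### 3.3 An almost conserved matrix

By Corollary 3.5, $\varepsilon_T\leq T^{-1+o(1)}$ and $\mathbf y(T)\to\mathbf z$. Fix an optimal trajectory, with the control and the adjoint state of Lemma 3.3. We define:

$$L(t):=\int_0^t\sqrt\rho,\qquad R(t):=|Y(t)|,\qquad A(t):=Df_t(y^N(t)).$$

Since $L(T)\leq\sqrt{TV}\leq1.71\log T$ for large $T$, we have:

$$e^{L(T)/2}\leq T^{0.86},\qquad e^{\sqrt5\,L(T)/4}\leq T^{0.96}.\tag{3.6}$$

The whole argument depends on both exponents being smaller than $1$.

By (3.1), the function $\psi=e^{-L}|\bar y^i|$ satisfies $\dot\psi\leq C\rho e^L\psi^2$. As $Ve^{L(T)/2}\to0$, it stays bounded while $L(t)\leq L(T)/2$. The same reasoning applies backwards from $T$, and we obtain:

$$\max_{i,t}|\bar y^i(t)|\leq CT^{0.86},\qquad\int_0^T\rho R=o(1),\qquad\int_s^t|A|\leq L(t)-L(s)+o(1).\tag{3.7}$$

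Moreover, the bound on $D^2f_t$ gives:

$$\dot Y=AY+O(\rho R^2),\qquad\dot P=-A^\top P+O(\rho R|P|).\tag{3.8}$$

We denote by $\Phi(t,s)$ the transition matrix of $A$. The terms in $A$ cancel in the derivative of $M:=P^\top Y$, so:

$$|M(T)-M(0)|\leq CV\max_{[0,T]}|P|R^2.\tag{3.9}$$

We will bound $|P|R^2$ at two times $t_-$ and $t_+$, chosen so that $L(t_-)=L(T)/4$ and $L(t_+)=3L(T)/4$. The first task is to describe the state at these times.

**Lemma 3.6** (The first and the last quarter). *Assume Hypothesis 1. There is a matrix $\bar G=\begin{pmatrix}G&m\\0&1\end{pmatrix}$ such that $\bar y^i(t_-)=\bar G\bar\xi^i$, with $\xi^i\to x^i$, and:*

$$\|\bar G\|^2\|\bar G^{-1}\|\leq T^{0.96},\qquad|m|\leq T^{o(1)}\max\{1,\|G\|\}.\tag{3.10}$$

*The same holds at $t_+$, with $\xi^i\to z^i$.*

*Proof.* **Step 1: the state is almost affine.** Let $G(t,s)$ and $\bar G(t,s)$ be the transition matrices of $W$ and of $\begin{pmatrix}W&\beta\\0&0\end{pmatrix}$. For $t\leq t_-$, Lemma 3.2(i) and (3.6) give:

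$$\|\bar G(t,0)\|^2\|\bar G(t,0)^{-1}\|\leq e^{\sqrt5\,\ell(\bar G(t,0))}\leq T^{0.96}.$$

By (3.1), $\bar\xi^i(t):=\bar G(t,0)^{-1}\bar y^i(t)$ satisfies $|\dot\xi^i|\leq CT^{0.96}\rho|\bar\xi^i|^2$. Since $T^{0.96}V\to0$, we get $\xi^i(t_-)\to x^i$. We take $\bar G=\bar G(t_-,0)$, so that:

$$G=G(t_-,0),\qquad m=\int_0^{t_-}G(t_-,s)\beta(s)\,ds.$$

**Step 2: the linear motion has no shortcut.** We claim that:

$$L(t_-)\leq\ell(G)+o(\log T).\tag{3.11}$$

Fix $\eta\in(0,1/200)$ and build a chain starting at $Y_0:=G^{-1}Y(t_-)$, which tends to $X$. Write $G=Oe^S$ in polar form. Cut $e^S$ into $\lceil1/\eta\rceil$ equal factors and attach $O$ to the last one. These exact links lead to $Y(t_-)$, satisfy (3.4), and have total length $\ell(G)$.

Next, cut $[t_-,T]$ into at most $\lceil2/\eta\rceil$ intervals $[s_{k-1},s_k]$ on which $\int|A|\leq\eta\log T$. Continue the chain with the nodes $Y(s_k)$ and the links $\Phi(s_k,s_{k-1})$. By (3.7) and (3.8), $R$ varies by a factor of at most $2T^\eta$ on each interval. Therefore:

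$$|Y(s_k)-\Phi(s_k,s_{k-1})Y(s_{k-1})|\leq CT^{3\eta}V|Y(s_k)|^2,$$

and (3.4) holds. Proposition 3.4 now gives:

$$L(T)\leq\sqrt{TV}\leq\ell(G)+L(T)-L(t_-)+11\sqrt d\,\eta\log T+o(1).$$

Since $\eta$ is arbitrary, (3.11) follows.

**Step 3: the translation.** For $s\leq t_-$ we have:

$$\ell(G(t_-,s))+\ell(G(s,0))\leq L(t_-)\leq\ell(G)+o(\log T).$$

By Lemma 3.2(ii), $\|G(t_-,s)\|\leq T^{o(1)}\max\{1,\|G\|\}$ uniformly in $s$. As $\int|\beta|=O(\log T)$, this proves the bound on $m$.

At $t_+$ we take $\bar G=\bar G(t_+,T)$ and integrate backwards from $\mathbf y(T)\to\mathbf z$. In Step 2 the chain follows the trajectory on $[0,t_+]$ and then traverses the exact links in reverse order, ending at $G^{-1}Y(t_+)\to Z$. The rest is unchanged. □

**Lemma 3.7** (Smallness of the adjoint state). *Assume Hypotheses 1 and 2. For large $T$ we have $|P(t_\pm)|R(t_\pm)^2\leq CT^{0.01}$.*

*Proof.* We treat $t_-$; the proof at $t_+$ is the same with $\mathbf z$ in place of $\mathbf x$. Let $g:=\|G\|$, so that $R(t_-)\leq Cg$. Suppose that, along a sequence, some row $\pi$ of $P(t_-)$ satisfies $|\pi|g^2\geq T^{0.01}$. We may assume that $\hat\pi:=\pi/|\pi|$ converges to a unit vector $\pi^*$.

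**Step 1: affine moments.** We have $|\pi|\|\bar G\|^2\geq1$. By (3.3) and (3.10):

$$\Big|\sum_i\hat\pi_i\bar\xi^i\Big|\leq C\varepsilon_T\|\bar G^{-1}\|\|\bar G\|^2\to0.$$

Hence $\sum_i\pi_i^*\bar x^i=0$.

**Step 2: neurons along the longest direction.** Choose unit vectors $e,u$ with $G^\top e=gu$. We may assume that $u\to u^*$. Set $v_i:=u\cdot\xi^i$ and $v_i^*:=u^*\cdot x^i$, so that $v\to v^*$ and:

$$e\cdot y^i(t_-)=gv_i+e\cdot m.$$

Let $|\nu|\leq1$. If $g\leq1$, take $\omega=\nu(e,-e\cdot m)/g$ and set $c:=0$. If $g>1$, take $\omega=\nu(e,0)/g$ and set $c:=e\cdot m/g$.

In both cases (3.10) gives $|\omega|^2+\varepsilon_T^2\leq T^{o(1)}g^{-2}$ and $|c|\leq T^{o(1)}$. So (3.2) yields:

$$\sup_{|\nu|\leq1}\Big|\sum_i\hat\pi_i\sigma\big(\nu(v_i+c)\big)\Big|\leq T^{-0.01+o(1)}.\tag{3.12}$$

**Step 3: passing to the limit.** Suppose that $c$ converges along a subsequence. Then we can pass to the limit in (3.12), and Step 1 and Lemma 3.1(i),(iii) give $\pi^*=0$. This is a contradiction.

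Otherwise $|c|\to\infty$. Replace $\nu$ by $\nu/c$ in (3.12) and expand $\sigma(\nu+\nu v_i/c)$ around $\nu$:

$$\sup_{|\nu|\leq1}\Big|\sum_{k=0}^{N-1}\frac{\nu^k\sigma^{(k)}(\nu)}{k!\,c^k}\sum_i\hat\pi_iv_i^k\Big|\leq T^{-0.01+o(1)}+C|c|^{-N}.$$

By Lemma 3.1(ii), for each $k<N$:

$$\Big|\sum_i\hat\pi_iv_i^k\Big|\leq C|c|^k\big(T^{-0.01+o(1)}+|c|^{-N}\big)\to0.$$

This is where the bound $|c|\leq T^{o(1)}$ is needed. By polynomial interpolation, $\pi^*$ sums to zero on each level set of $v^*$. Thus $\pi^*\in S_1(v^*)$, and Lemma 3.1(iii) again gives $\pi^*=0$. □

*Conclusion of the proof of Theorem 2.2.* The final condition in Lemma 3.3 gives $|p^i(T)|\leq K$, with equality whenever $y^i(T)\neq z^i$. It thus suffices to show that $P(T)\to0$. We may assume that $P(T)\neq0$, in which case $P$ never vanishes.

The matrices $\Sigma_1=YY^\top/|Y|^2$ and $\Sigma_2=PP^\top/|P|^2$ are positive semidefinite with trace one, so $|2\Sigma_1-\Sigma_2|\leq\sqrt5$. By (3.8):

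$$\Big|\frac d{dt}\log\big(|P|R^2\big)\Big|\leq|\langle A,2\Sigma_1-\Sigma_2\rangle|+C\rho R\leq\sqrt5\,|A|+C\rho R.$$

For every $t$, the number $L(t)$ is within $L(T)/4$ of $L(t_-)$ or of $L(t_+)$. Therefore (3.6), (3.7) and Lemma 3.7 give $|P|R^2\leq CT^{0.97}$ on $[0,T]$. By (3.9):

$$P(T)^\top Y(T)-P(0)^\top X=M(T)-M(0)\to0.\tag{3.13}$$

Under Hypothesis 1(a), the $2d$ rows of $X$ and $Z$ are linearly independent. Since $Y(T)\to Z$, (3.13) implies that $P(T)\to0$.

Under Hypothesis 1(b), let $\bar{\mathbf x}$ and $\bar{\mathbf z}$ be the matrices with columns $\bar x^i$ and $\bar z^i$. As $P(0)$ and $P(T)$ are bounded, (3.3) gives $\bar{\mathbf x}P(0)^\top\to0$ and $\bar{\mathbf z}P(T)^\top\to0$. If $N\leq d+1$, then $\bar{\mathbf z}$ is injective and we are done. Otherwise, (3.13) shows that $\bar{\mathbf x}M(T)$ and $\bar{\mathbf z}M(T)$ both tend to $0$. The rows of $\bar{\mathbf x}$ and $\bar{\mathbf z}$ span $\mathbb R^N$, so $M(T)\to0$. Since $Z$ has rank $d$, we get $P(T)\to0$.

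The statement on almost minimizers follows from Proposition 2.1. □

*Proof of Proposition 2.3.* Choose distinct targets in the correct half-spaces. The classification error is at most the mean distance to those targets, so $V\to0$ by Corollary 3.5, and Lemma 3.3 applies.

We have $p^i(T)=K\gamma_i\epsilon_ie_1$ with $\gamma_i\in[0,1]$. Here $\gamma_i=1$ if $\epsilon_iy_1^i(T)<1$, and $\gamma_i=0$ if $\epsilon_iy_1^i(T)>1$. Since the error tends to zero, $\gamma_i>0$ implies $\epsilon_iy_1^i(T)\in[1/2,1]$ for large $T$.

Taking $\omega=(\varepsilon_Te_1,0)$ in (3.2), we obtain $\varepsilon_T\sum_i\gamma_i\leq C\varepsilon_T^2$. So no $\gamma_i$ equals $1$ when $T$ is large. □

### 3.4 Additional properties of the optimal trajectories

*Proof of Theorem 2.4.* The upper bounds are given by Corollary 3.5.

**Step 1: the lower bound.** By Hypothesis 1(a), there is $c_0\in(0,1/2)$ such that, for large $T$, the inequalities

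$$|Y(t)-\Phi(t,0)X|\leq c_0R(t),\qquad|Y(t)-\Phi(t,T)Y(T)|\leq c_0R(t)$$

never hold at the same time. Let $t_X$ be the first time at which the first is an equality, and $t_Z$ the last time at which the second is an equality. Then $t_X<t_Z$, and $R(t)$ is comparable to $\|\Phi(t,0)\|$ on $[0,t_X]$.

By Duhamel's formula and (3.8), there is $t'\leq t_X$ such that:

$$\|\Phi(t_X,0)\|\leq CV\|\Phi(t_X,t')\|\,\|\Phi(t',0)\|^2.$$

Along a subsequence, the vectors $\kappa(\Phi(t_X,t'))$, $\kappa(\Phi(t',0))$ and $\kappa(\Phi(t_X,0))$, divided by $\log T$, converge to some $a$, $a'$ and $c$. The last inequality gives $1\leq a_1+2a_1'-c_1$.

The norm of a product is at least the largest singular value of one factor times the smallest of the other. Hence $c_1\geq a_1+a_d'$ and $c_1\geq a_d+a_1'$. Averaging these with weights $1/6$ and $5/6$, we obtain:

$$1\leq\tfrac56(a_1-a_d)+\tfrac16(7a_1'-a_d')\leq\tfrac{5\sqrt2}{6}\big(|a|+|a'|\big).\tag{3.14}$$

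By Lemma 3.2(i) and (3.7), $L(t_X)\geq(3\sqrt2/5-o(1))\log T$. Arguing backwards, the same bound holds for $L(T)-L(t_Z)$. Since $TV\geq L(T)^2$, we get the constant $72/25$.

**Step 2: the case of equality.** Let $d=2$. Both $L(T)$ and $\sqrt{TV}$ are now $(6\sqrt2/5+o(1))\log T$. Hence:

$$\int_0^T\big(\sqrt\rho-L(T)/T\big)^2dt=o(V),$$

so $L(t)=tL(T)/T+o(\log T)$ uniformly in $t$. In particular $t_X/T$ and $t_Z/T$ tend to $1/2$.

All the inequalities leading to (3.14) are equalities in the limit. Thus $a$ is a nonnegative multiple of $(1,-1)$, $a'$ is a nonnegative multiple of $(7,-1)$, and $c_1=a_1+a_2'=a_2+a_1'$. It follows that:

$$a'=\tfrac1{15}(7,-1),\qquad a=\tfrac1{15}(4,-4),\qquad c_1=\tfrac15.$$

Also $L(t')/\log T\to|a'|$, so $t'/T\to5/18$.

**Step 3: the profile.** Let $\vartheta\in[0,1]$. Applying Lemma 3.2(ii) on $[0,t']$, we get $\|\Phi(\vartheta t',0)\|=T^{7\vartheta/15+o(1)}$.

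For $t=t'+\vartheta(t_X-t')$, the same lemma shows that $\kappa(\Phi(t,t'))/\log T\to\vartheta a$ and $\kappa(\Phi(t_X,t))/\log T\to(1-\vartheta)a$. We have:

$$\frac{\|\Phi(t',0)\|}{\|\Phi(t,t')^{-1}\|}\leq\|\Phi(t,0)\|\leq\|\Phi(t_X,t)^{-1}\|\,\|\Phi(t_X,0)\|,$$

and both bounds equal $T^{(7-4\vartheta)/15+o(1)}$.

This gives the profile on the first half of the interval, and the second half is symmetric. Finally, (3.7) and (3.8) give $|\log R(t)-\log R(s)|\leq|L(t)-L(s)|+o(1)$, so the convergence is uniform. □

## 4 Further comments and open problems

- **The regularization weight.** For homogeneous activation functions, letting $T\to\infty$ is equivalent to letting $\delta\to0$ [BP22, Remark 2.8]. Here the two limits differ. For large $T$, (3.2) at the final time and Lemma 3.1(i) bound $|P(T)|$ independently of $K$. So the error vanishes for all data if $\delta$ is small in terms of the targets and $T$ is large. The difficulty in Theorem 2.2 is that $\delta$ is fixed independently of the data.

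- **Other error functions.** The proof of Theorem 2.2 applies when $\mathcal E$ is any norm of $\mathbf y-\mathbf z$. The subgradients of a norm are bounded, and outside the origin they are bounded away from zero.

- **Sharper statements.** We do not know whether Hypothesis 2 can be removed, nor the exact constant in Theorem 2.4 for $d\geq3$. Our compactness arguments give no estimate of $T^*$.

- **Cases not covered.** We do not treat $d=1$, activation functions with $\sigma(0)\neq0$, or the $H^1$ penalization proposed in [BP22].

## A Data for which the error does not vanish

The conclusion of Theorem 2.2 can fail for data which are very easy to fit approximately. In that case an excursion is too expensive, and the optimal control leaves the cubic term of the activation function uncorrected.

**Proposition A.1** (Failure for dilations). *Let $\sigma=\tanh$, $\delta=1$, and let $\mathcal M$ be the set of diagonal sign matrices. Suppose that the inputs lie in the unit ball and span $\mathbb R^d$ affinely, and that $((x_1^i)^3)_i\notin\mathcal A(\mathbf x)$. Let $z^i=e^\gamma x^i$, with $0<\gamma\leq1/(20\sqrt d)$. Then, for large $T$, the functional $J_T$ has an ordinary minimizer, and every optimal trajectory satisfies:*

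$$C^{-1}T^{-2}\leq\mathcal E(\mathbf y(T))\leq CT^{-2}.$$

*Proof.* Since $\sigma$ is odd, we may absorb $r$ into $(w,b)$. We write $\mathcal E$ for the final error.

**Step 1: the optimal control is small.** The control $(w,b)=(\gamma I/T,0)$ has error $O(T^{-2})$, so:

$$V\leq d\gamma^2/T+CT^{-2}.\tag{A.1}$$

Thus $L(T)\leq0.06$ for large $T$. As $\tanh$ is $1$-Lipschitz and $K=1/N$, we get $|\bar y^i|\leq\sqrt2\,e^{0.06}$ and $\sum_i|p^i|\leq e^{0.06}$.

Since $|\tanh''|<0.77$, the Hessian in $(w,b)$ of $\sum_ip^i\cdot\tanh(wy^i+b)$ has norm at most $1.54\,e^{0.18}<1.9$. Hence the Hessian of $H$ lies between $-3.9I$ and $-0.1I$. Its maximizer is unique, so the control is ordinary.

As $H$ vanishes at $(w,b)=0$, the quantity $|(w(t),b(t))|^2$ is comparable to the constant $h$. Integrating in time and using (A.1), we get $|(w,b)|\leq C/T$. Therefore, with componentwise cubes:

$$\dot y^i=wy^i+b-\tfrac13(wy^i+b)^3+O(T^{-5}).\tag{A.2}$$

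**Step 2: the upper bound.** Let $y\mapsto Gy+m$ be the flow of $\dot y=wy+b$ on $[0,T]$. By (A.2), $y^i(T)=Gx^i+m+O(T^{-2})$. The inputs span affinely, so $|G-e^\gamma I|\leq C(\mathcal E+T^{-2})$. Taking determinants:

$$\int_0^T\operatorname{tr}w=d\gamma+O(\mathcal E+T^{-2}).$$

We insert this into the identity:

$$\int_0^T|(w,b)|^2=\int_0^T|(w-\gamma I/T,b)|^2+\frac{2\gamma}T\int_0^T\operatorname{tr}w-\frac{d\gamma^2}T.$$

Comparing with (A.1), we obtain for large $T$:

$$\mathcal E+\int_0^T|(w-\gamma I/T,b)|^2\leq CT^{-2}.$$

**Step 3: the lower bound.** By Steps 1 and 2, the rescaled controls $s\mapsto T(w,b)(sT)$ are bounded and converge in $L^2(0,1)$ to $(\gamma I,0)$. Duhamel's formula in (A.2) then gives:

$$y^i(T)=Gx^i+m-\frac{c_\gamma}{T^2}(x^i)^3+o(T^{-2}),\qquad c_\gamma:=\frac{\gamma^3}3\int_0^1e^{\gamma(1+2s)}ds>0.$$

Choose $\pi\perp\mathcal A(\mathbf x)$ with $\sum_i\pi_i(x_1^i)^3=1$. Then:

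$$\sum_i\pi_i\big(y_1^i(T)-z_1^i\big)=-c_\gamma T^{-2}+o(T^{-2}),$$

which proves the lower bound. □
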